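\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\ft}{\widetilde}

\title{Sharp Error Rates and Smoothing Thresholds for the Bootstrap in Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In logistic regression the maximum likelihood estimator has a discrete distribution, which in general prevents the Bootstrap from being second order correct. Das and Das (2020) added Gaussian noise of size $b_n$ to the studentized estimator and showed that a perturbation Bootstrap then has error $o_p(n^{-1/2})$, provided that $b_n^2\gg n^{-1/\max\{p+1,4\}}\log n$ in dimension $p$. We find the exact worst case order of the error for every $b_n\in[0,1]$. For covariates of norm at most $K$, the order over convex sets is
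\[
n^{-1}+n^{-1/2}b_n^2+n^{-1/2}\exp(-2\pi^2nb_n^2/K^2).
\]
In total variation, the last term loses its factor $n^{-1/2}$. No estimator of the sampling distribution has a better rate in either distance. Thus second order correctness holds for all such designs if and only if $b_n\to0$ and $nb_n^2\to\infty$, and noise of variance $K^2\log n/(2\pi^2n)$ gives error $O_p(n^{-1})$ over all Borel sets. We also remove a non-degeneracy condition which excluded dummy covariates in models with an intercept, and allow designs with only three bounded moments.
\end{abstract}

\section{Introduction}\label{sec:intro}
Logistic regression is the standard model for a binary response. One observes independent $y_1,\dots,y_n\in\{0,1\}$ and non-random covariates $x_1,\dots,x_n\in\R^p$, with $p$ fixed, such that
\begin{equation}\label{eq:model}
\PP(y_i=1)=q_i=\psi(x_i'\beta),\qquad \psi(z)=\frac{e^z}{1+e^z}.
\end{equation}
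The maximum likelihood estimator (MLE) $\hat\beta_n$ is the solution in $t$ of
\begin{equation}\label{eq:mle}
\sum_{i=1}^n\{y_i-\psi(x_i't)\}x_i=0.
\end{equation}
Its asymptotic normality is classical (cf.\ Fahrmeir and Kaufmann (1985)). The Bootstrap of Efron (1979) was adapted to this model by Lee (1990), Moulton and Zeger (1991) and Claeskens et al.\ (2003). More recently, Choudhury and Das (2026) proved consistency of Bootstrap approximations in generalized linear models of growing dimension.

A finer property than consistency is second order correctness (SOC), meaning an error of $o_p(n^{-1/2})$. Results of this kind usually require some smoothness of the underlying distribution; see Das and Lahiri (2019) for linear regression and Koike (2024) for high dimensional means. For lattice data the Edgeworth expansion has an oscillating term of order $n^{-1/2}$ (Esseen (1945)), and the Bootstrap fails to reproduce it (Singh (1981)). The known remedy is to add noise. For means of identically distributed lattice vectors, Babu and Singh (1989) removed the oscillating term with a noise of order $n^{-1/2}$ built from the lattice itself, and Lahiri (1993) obtained SOC for the studentized mean by smoothing. In regression the arithmetic structure depends on the design, and the score need not lie on any fixed lattice.

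The closest earlier result is Theorem 3 of Das and Das (2020), hereafter DD; our comparisons are with their arXiv text. They introduced a perturbation Bootstrap called PEBBLE and smoothed the studentized MLE with Gaussian noise of size $b_n$. They proved an error of $o_p(n^{-1/2})$ over sets with regular boundary. They assumed that $n^{-1}\sum\|x_i\|^6=O(1)$, that the score and the studentizing matrix are jointly non-degenerate, and that
\begin{equation}\label{eq:DD}
n^{-1/p_1}\log n=o(b_n^2),\qquad b_n=O(n^{-d}),\qquad p_1=\max\{p+1,4\},\quad d>0.
\end{equation}
Their Theorem 2 is a negative result for $b_n=0$ and $p=1$. This leaves open how much noise is needed, how large the error really is, and whether another method could do better.

We answer these questions for the same estimator, pivot and Bootstrap. For bounded designs we obtain upper and lower bounds of the same order for every $b_n\in[0,1]$, both over convex sets and in total variation. The lower bounds apply to every estimator of the sampling distribution. The threshold for SOC is $b_n\asymp n^{-1/2}$ in all dimensions. The best error is $n^{-1}$, and it is attained only outside the range \eqref{eq:DD}: within that range the worst case error of every method is of larger order than $n^{-1/2-1/p_1}$. We also give upper bounds for unbounded designs with three bounded moments. None of these results needs joint non-degeneracy.

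The proof in DD smooths the joint distribution of the score and the studentizing matrix and then transforms its Edgeworth expansion, in the manner of Bhattacharya and Ghosh (1978). We instead estimate the characteristic function of the pivot itself, up to and beyond the frequencies of order $n^{1/2}$ at which lattice effects appear. The tool is an inequality (Lemma \ref{lem:key}) based on the decomposition of Hoeffding (1948) and Efron and Stein (1981). The use of that decomposition, and of iterated differences, to control characteristic functions goes back to van Zwet (1984) and Bentkus et al.\ (1997). For linear statistics the role of these frequencies is well understood; see Bobkov and Marsiglietti (2020) and Dolgopyat and Hafouta (2020). The damping factor $\exp(-2\pi^2\sigma^2)$ for Gaussian noise of variance $\sigma^2$ is familiar from Poisson summation (cf.\ Micciancio and Regev (2007)).

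Section \ref{sec:pebble} recalls the Bootstrap method. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. Section \ref{sec:con} concludes.

\section{Description of PEBBLE}\label{sec:pebble}
All definitions in this section are due to DD. Let $G_1^*,\dots,G_n^*$ be independent copies, independent of the data, of a non-negative variable $G^*$ with positive mean. The variables $V_i=G_i^*/\E G^*-1$ are required to satisfy
\[
\E V_i^2=\E V_i^3=1 .
\]
The Beta$(1/2,3/2)$ distribution is an example. With $\hat\epsilon_i=y_i-\psi(x_i'\hat\beta_n)$, the Bootstrap estimator $\hat\beta_n^*$ is the solution in $t$ of
\begin{equation}\label{eq:boot}
\sum_{i=1}^n\hat\epsilon_iV_ix_i+\sum_{i=1}^n\{\psi(x_i'\hat\beta_n)-\psi(x_i't)\}x_i=0 .
\end{equation}
Put
\[
L(t)=\frac1n\sum_{i=1}^n\psi'(x_i't)x_ix_i',\qquad
\hat M_n=\frac1n\sum_{i=1}^n\hat\epsilon_i^2x_ix_i',\qquad
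\hat M_n^*=\frac1n\sum_{i=1}^n\hat\epsilon_i^2V_i^2x_ix_i' .
\]
Let $Z$ and $Z^*$ be $N(0,I_p)$ vectors, independent of each other and of everything else. The smoothed pivots are
\begin{align*}
\check H_n&=\hat M_n^{-1/2}\big\{\sqrt n\,L(\hat\beta_n)(\hat\beta_n-\beta)+b_nZ\big\},\\
\check H_n^*&=\hat M_n^{*-1/2}\big\{\sqrt n\,L(\hat\beta_n^*)(\hat\beta_n^*-\hat\beta_n)+b_nZ^*\big\}.
\end{align*}
A pivot is set to $0$ if an estimator or an inverse in its definition does not exist. We write $\PP_*$ and $\E_*$ for probability and expectation given the data. The distribution of $\check H_n$ is denoted by $\cL_n=\cL_{n,\beta}$, and that of $\check H_n^*$ under $\PP_*$ by $\cL_n^*$.

\section{Main Results}\label{sec:main}
We first fix the classes of sets. Let $\cB$ be the class of Borel subsets of $\R^p$, and $\cC$ the class of convex Borel sets. Let $\cA$ be the class of Borel sets $B$ with
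\[
\Phi\big((\partial B)^\varepsilon\big)\le A_0\varepsilon\quad\text{for all }\varepsilon>0,
\]
where $\Phi$ is the standard normal distribution and $(\partial B)^\varepsilon$ is the $\varepsilon$-neighbourhood of the boundary. This is the type of class used by DD. The constant $A_0$ is arbitrary but fixed, and large enough that $\cC\subset\cA$ (Bhattacharya and Rao (1986), Section 3). For a class $\cS$ put
\[
d_\cS(\mu,\nu)=\sup_{B\in\cS}|\mu(B)-\nu(B)|,
\]
so that $d_\cB$ is the total variation distance. Write $m_k=n^{-1}\sum_{i=1}^n\|x_i\|^k$. We use the following conditions, where $A$ and $K$ are positive constants.
\begin{enumerate}
\item[(C.1)] $m_3\le A$, and the smallest eigenvalue of $L(\beta)$ is at least $1/A$.
\item[(C.2)] $\E G^{*6}<\infty$.
\item[(C.3)] $\max_i\|x_i\|\le K$, and the distribution of $G^*$ is non-lattice.
\end{enumerate}
The Beta$(1/2,3/2)$ weights meet the requirements on $G^*$. In Theorems \ref{thm:general} and \ref{thm:sharp}, the constants $c,C>0$ depend only on $p$, $A$, $A_0$, the distribution of $G^*$ and, under (C.3), on $K$. The design and $\beta$ may therefore change with $n$.

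\subsection{Rate of Bootstrap Approximation}
The first theorem covers unbounded designs and all amounts of smoothing.

\begin{theo}\label{thm:general}
Assume (C.1) and (C.2). Let $n\ge2$ and $0\le b_n\le1$.
\begin{itemize}
\item[\emph{(a)}] With probability at least $1-Cn^{-1}$,
\[
\PP_*\Big(\hat\beta_n^*\text{ exists and }\|\hat\beta_n^*-\hat\beta_n\|\le Cn^{-1/2}(\log n)^{1/2}\Big)\ge1-Cm_6^{1/2}n^{-1}.
\]
\item[\emph{(b)}] We have
\begin{align*}
\E\,d_\cA(\cL_n^*,\cL_n)&\le C\big\{m_6^{1/2}n^{-1}+m_4^{1/2}n^{-1/2}b_n^2+n^{-1/2}e^{-cnb_n^2}\big\},\\
\E\,d_\cB(\cL_n^*,\cL_n)&\le C\big\{m_6^{1/2}n^{-1}+m_4^{1/2}n^{-1/2}b_n^2+e^{-cnb_n^2}\big\}.
\end{align*}
\end{itemize}
\end{theo}

\begin{rem}
The design conditions of DD imply (C.1) for large $n$, and $m_6=O(1)$. When $m_6=O(1)$, part (b) gives SOC over $\cA$ as soon as $b_n\to0$ and $nb_n^2\to\infty$. It gives error $O_p(n^{-1})$ over all Borel sets when $n^{-1}\log n=o(b_n^2)$ and $b_n^2=O(n^{-1/2})$. Condition (C.2) is not written in the statement of Theorem 3 of DD, but their proof uses it. They apply their Lemma 3, which needs more than three moments, to vectors containing $V_i^2$.
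\end{rem}

\begin{rem}
Let $\epsilon_i=y_i-q_i$, and let $z_i$ list the entries of $x_ix_i'$ on and above the diagonal. DD assume that the average covariance matrix of $(\epsilon_ix_i',(\epsilon_i^2-\E\epsilon_i^2)z_i')'$ has a positive definite limit. This fails at $\beta=0$, where $\epsilon_i^2=1/4$. It also fails in every model with an intercept and a $0$--$1$ covariate, since two coordinates of $z_i$ then coincide. Theorem \ref{thm:general} covers both cases.
\end{rem}

\begin{rem}
Under (C.1) we have $m_4\le A\max_i\|x_i\|$ and $m_6\le A\max_i\|x_i\|^3$. So the sixth moment condition on the design can be replaced by $\max_i\|x_i\|=o(n^{1/3})$. SOC over $\cA$ then holds whenever $nb_n^2\to\infty$ and $b_n^2=O(n^{-1/6})$.
\end{rem}

For bounded designs the constant in the exponent can be identified. Define
\[
\lambda_n=\exp\Big(-\frac{2\pi^2nb_n^2}{K^2}\Big),\qquad
r_n(\cC)=\frac1n+\frac{b_n^2}{\sqrt n}+\frac{\lambda_n}{\sqrt n},\qquad
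r_n(\cB)=\frac1n+\frac{b_n^2}{\sqrt n}+\lambda_n .
\]

\begin{theo}\label{thm:sharp}
Assume (C.1)--(C.3). For $n\ge2$, $0\le b_n\le1$ and $\cS\in\{\cC,\cB\}$,
\[
\E\,d_\cS(\cL_n^*,\cL_n)\le C\,r_n(\cS).
\]
\end{theo}

\subsection{Optimality of the Rate}
The three terms of $r_n$ come from estimating the skewness, estimating the variance of the studentized noise, and the discreteness left after smoothing. None of them can be avoided, even in a balanced one-way layout. By an estimator we mean any finite signed measure $\hat\cL$ on $\R^p$ that is a function of the data. It may depend on the design and on $b_n$. Let $\mathbf e_1,\dots,\mathbf e_p$ be the standard basis of $\R^p$.

\begin{theo}\label{thm:lower}
Let $x_i=K\mathbf e_j$ whenever $i\equiv j\pmod p$, and let $\Theta\subset\R^p$ be non-empty, bounded and open. There are $c>0$ and $n_0$, depending only on $p$, $K$ and $\Theta$, such that for all $n\ge n_0$, $0\le b_n\le1$, $\cS\in\{\cC,\cB\}$ and all estimators $\hat\cL$,
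\[
\int_\Theta\PP_\beta\Big(d_\cS(\hat\cL,\cL_{n,\beta})\ge c\,r_n(\cS)\Big)\,d\beta\ge c .
\]
\end{theo}

Hence $r_n(\cS)$ is the minimax rate in the worst case over bounded designs, and PEBBLE attains it for every $b_n$. Because the lower bound is an average over $\beta$, it also gives necessary conditions at fixed parameter values. Fix $K$, and fix a non-lattice $G^*$ satisfying (C.2). Say that a rate holds \emph{universally} if it holds for every fixed $\beta$ and every sequence of covariates with $\|x_i\|\le K$ for which the smallest eigenvalue of $L(\beta)$ has a positive lower limit.

\begin{cor}\label{cor:iff}
Let $0\le b_n\le1$.
\begin{itemize}
\item[\emph{(a)}] $d_\cC(\cL_n^*,\cL_n)=o_p(n^{-1/2})$ universally if and only if $b_n\to0$ and $nb_n^2\to\infty$.
\item[\emph{(b)}] $d_\cC(\cL_n^*,\cL_n)=O_p(n^{-1})$ universally if and only if $b_n^2=O(n^{-1/2})$ and the sequence $nb_n^2-\frac{K^2}{4\pi^2}\log n$ is bounded below.
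\item[\emph{(c)}] $d_\cB(\cL_n^*,\cL_n)=O_p(n^{-1})$ universally if and only if $b_n^2=O(n^{-1/2})$ and the sequence $nb_n^2-\frac{K^2}{2\pi^2}\log n$ is bounded below.
\end{itemize}
\end{cor}

The choice $b_n^2=K^2\log n/(2\pi^2n)$ involves no unknown parameter. By part (c) it is, up to $O(n^{-1})$, the smallest noise variance that guarantees the best rate over all Borel sets.

\section{Proof of the Results}\label{sec:proofs}

\subsection{Notations}
We write $b=b_n$, $\iota=\sqrt{-1}$ and $\br{x}=1+\|x\|$, where $\|\cdot\|$ is the Euclidean norm of a vector, matrix or array. The constants $c,C$ may change from line to line, and may depend on fixed auxiliary quantities such as the order of a derivative. They do not depend on $n$, $b$ or the data. We assume throughout that $n$ exceeds a large constant. For smaller $n$ the upper bounds hold after increasing $C$.

For a finite signed measure $\nu$, let $\|\nu\|_1$ be its total variation norm and $\ft\nu(u)=\int e^{\iota u'x}\nu(dx)$ its Fourier transform. Derivatives in $u$ are written $\partial^\alpha$. If $\ft\nu$ is a Schwartz function, then by Fourier inversion the density of $\nu$ at $x$ is bounded in modulus by
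\begin{equation}\label{eq:inv}
C\br{x}^{-j}\max_{|\alpha|\le j}\int|\partial^\alpha\ft\nu(u)|\,du
\end{equation}
for each fixed $j$. Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For fixed $R>0$ define the real kernel $k_R$ by $\ft k_R(u)=\chi_0(\|u\|/(R\sqrt n))$. It satisfies $\int k_R=1$ and $\int\|x\|^j|k_R(x)|\,dx\le Cn^{-j/2}$.

For a smooth function $f$ of $(s,t)$, or of $s$ alone, we write $f=\cO_j(\varepsilon)$ if for every $k\ge0$ there is a constant $C_k$ with
\[
\|\nabla^kf(s,t)\|\le C_k\,\varepsilon\,\br{s}^{C_k}\br{t}^j
\]
on the domain of $f$. By Leibniz's rule, $\cO_j(\varepsilon)\cO_l(\varepsilon')=\cO_{j+l}(\varepsilon\varepsilon')$.

\subsection{Auxiliary Lemmas}\label{sec:aux}
The following setting will cover both pivots. Let $cn^{-1}\le\rho\le Cn^{-1/2}$ and $\eta=\rho^{1/2}$. Let $(\xi_i,\omega_i)$, $1\le i\le n$, be independent mean zero random vectors, with $\xi_i\in\R^p$ and $\omega_i$ of fixed dimension. Put
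\begin{gather*}
S=\sum\xi_i,\qquad \Sigma=\mathrm{Var}(S),\qquad \kappa=\sum\E\xi_i^{\otimes3},\qquad T_i=\xi_i\xi_i'-\E\xi_i\xi_i',\qquad T=\sum T_i,\\
t_i=(T_i/\eta,\omega_i),\qquad U_i=(\xi_i,t_i),\qquad U=\sum U_i .
\end{gather*}
We write $\kappa[v]=\sum\E(v'\xi_i)\xi_i\xi_i'$ and $\kappa[v,v,v]=v'\kappa[v]v$. A point of the range space of $U$ is written $(s,t)$, with $t=(t^{(1)},t^{(2)})$ and $t^{(1)}$ a symmetric matrix. Lemmas \ref{lem:key}--\ref{lem:res} assume the following two conditions.
\begin{enumerate}
\item[(P.1)] The eigenvalues of $\Sigma$ lie in $[c,C]$. Moreover $\|\xi_i\|\le C\rho^{1/6}$, $\|\omega_i\|\le C$, and
\[
\sum\E\|\xi_i\|^3\le Cn^{-1/2},\qquad\sum\E\|\xi_i\|^6\le C\rho^2,\qquad\sum\E\|\omega_i\|^2\le C .
\]
\item[(P.2)] On $\Omega=\{\|s\|<3\log n,\ \eta\|t\|<3n^{-1/7}\}$ we are given a smooth $\R^p$-valued function $F$ and a smooth symmetric matrix valued function $M$ with
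\[
F=s+Q[s,s]+\cO_0(\rho),\qquad M=\Sigma+\eta t^{(1)}+\cO_1(\rho).
\]
Here $Q$ is a symmetric bilinear map with $\|Q\|\le Cn^{-1/2}$.
\end{enumerate}
By the Cauchy--Schwarz inequality $\sum\E\|\xi_i\|^4\le C\rho$, and clearly $\sum\E\|\xi_i\|^{12}\le C\rho^3$. Therefore
\begin{equation}\label{eq:tmom}
\sum\E\big(\|t_i\|^2+\|t_i\|^6\big)\le C .
\end{equation}
Let $\chi(s,t)=\chi_0(\|s\|/\log n)\,\chi_0(n^{1/7}\eta\|t\|)$. This function has compact support in $\Omega$ and bounded derivatives, and products with $\chi$ are extended by zero outside $\Omega$. We have $\|\xi_i\|\le Cn^{-1/12}$, $\eta\|t_i\|\le Cn^{-1/6}$ and $\sum\E\|\eta t_i\|^2\le Cn^{-1/2}$. So Bernstein's inequality gives
\begin{equation}\label{eq:cut}
\PP(\chi(U)\ne1)\le C\exp(-c\log^2n).
\end{equation}

On $\Omega$ we have $\eta\br t\le Cn^{-1/7}$, and $M-\Sigma$ and each of its derivatives are bounded by $Cn^{-1/7}$. In particular $M$ is uniformly positive definite there. Let $\cJ$ be the derivative at $\Sigma$ of the map $M\mapsto M^{-1/2}$. Taylor's formula with integral remainder gives
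\begin{equation}\label{eq:Mexp}
M^{-1/2}-\Sigma^{-1/2}=\cO_1(\eta),\qquad M^{-1/2}-\Sigma^{-1/2}-\eta\cJ(t^{(1)})=\cO_2(\rho).
\end{equation}

We study the measure
\[
\mu_b(B)=\E\Big[\chi(U)\,\mathbf 1\big\{M(U)^{-1/2}(F(U)+bZ)\in B\big\}\Big],\qquad 0\le b\le1,
\]
where $Z\sim N(0,I_p)$ is independent of $U$. From now on $v=\Sigma^{-1/2}u$. Let $S_0\sim N(0,\Sigma)$ be independent of $Z$, and define the Edgeworth measure $\Psi_b$ by
\begin{equation}\label{eq:Psi}
\ft\Psi_b(u)=\E\Big[e^{\iota v'(S_0+bZ)}\Big\{1+\frac{\iota^3}{6}\kappa[v,v,v]+\iota v'Q[S_0,S_0]+\iota u'\cJ\big(\kappa[\Sigma^{-1}S_0]\big)(S_0+bZ)\Big\}\Big].
\end{equation}
Its density is that of $N(0,I_p+b^2\Sigma^{-1})$ multiplied by $1+\Pi$. Here $\Pi$ is a polynomial of degree at most three whose coefficients are linear in $(\kappa,Q)$ and smooth in $(\Sigma,b)$. Hence $\|\Psi_0-\Phi\|_1\le Cn^{-1/2}$. For the same reason, if $\Psi_b^*$ is formed from another triple $(\Sigma^*,\kappa^*,Q^*)$ obeying the same bounds, then
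\begin{equation}\label{eq:lip}
\|\Psi_b^*-\Psi_b\|_1\le C\big\{(b^2+n^{-1/2})\|\Sigma^*-\Sigma\|+\|\kappa^*-\kappa\|+\|Q^*-Q\|\big\}.
\end{equation}

Finally, put
\[
f_i(v)=\E e^{\iota v'\xi_i},\qquad\Lambda(v)=\sum\big(1-|f_i(v)|^2\big).
\]
Symmetrization and the inequality $1-\cos z\ge z^2/2-|z|^3/6$ give a constant $c_0>0$ such that
\begin{equation}\label{eq:Lam}
\Lambda(v)\ge v'\Sigma v-\tfrac43\|v\|^3\sum\E\|\xi_i\|^3\ge c\|v\|^2\qquad\text{for }\|v\|\le c_0\sqrt n .
\end{equation}
Call a constant $R$ \emph{admissible} if $1+\Lambda(v)\ge c\|u\|^2$ for all $\|u\|\le2R\sqrt n$. By \eqref{eq:Lam}, a sufficiently small constant $R_0$ is always admissible.

\begin{lem}\label{lem:key}
Fix positive integers $N$ and $l$, and let $w(s,t)=\br s^l\br t^2$. If $g$ is a smooth complex valued function with $|g|+\|\nabla^Ng\|\le aw$, then for every $v\in\R^p$,
\[
\big|\E\,g(U)e^{\iota v'S}\big|\le Ca\,\{1+\Lambda(v)\}^{-N/2}.
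\]
If $\max_i\|t_i\|\le C$, the same is true with $w(s,t)=\br s^l\br t^l$.
\end{lem}

\begin{proof}
Write $U_I=\sum_{i\in I}U_i$ for $I\subset\{1,\dots,n\}$. In both cases (P.1), \eqref{eq:tmom} and the inequalities of Rosenthal and H\"older give
\begin{equation}\label{eq:wmom}
\max_I\E\,w(U_I)^2\le C,\qquad\sum_i\E\,\|U_i\|^2w(U_i)^2\le C .
\end{equation}
So we may assume that $\Lambda=\Lambda(v)\ge4N$. Let $W=g(U)$ and $X=e^{\iota v'S}$. Let $W=\sum_IW_I$ and $X=\sum_IX_I$ be their orthogonal Hoeffding decompositions with respect to $U_1,\dots,U_n$. Since $X_I=\prod_{i\in I}(e^{\iota v'\xi_i}-f_i)\prod_{i\notin I}f_i$, we have
\[
\E|X_I|^2=\prod_{i\in I}(1-|f_i|^2)\prod_{i\notin I}|f_i|^2 .
\]
These numbers form the distribution of a random set with independently chosen elements and expected size $\Lambda$. By Chernoff's bound their sum over $|I|\le\Lambda/2$ is at most $e^{-\Lambda/8}$. As $\E WX=\sum_I\E W_IX_I$, it follows that
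\begin{equation}\label{eq:split}
|\E WX|\le Cae^{-\Lambda/16}+\Big(\sum_{|I|>\Lambda/2}\E|W_I|^2\Big)^{1/2}.
\end{equation}
Let $\E_j$ denote integration over $U_j$ alone. The operator $P_J=\prod_{j\in J}(1-\E_j)$ is the orthogonal projection onto the components with $I\supset J$. Thus
\[
\sum_I\binom{|I|}{N}\E|W_I|^2=\sum_{|J|=N}\E|P_JW|^2 .
\]
For $|J|=N$ consider the iterated difference
\[
\Delta_J=\sum_{J'\subset J}(-1)^{|J\setminus J'|}g(U_{J^c}+U_{J'})
=\int_{[0,1]^J}\nabla^Ng\Big(U_{J^c}+\sum_{j\in J}r_jU_j\Big)\big[(U_j)_{j\in J}\big]\,dr .
\]
The projection $P_J$ annihilates every term with $J'\ne J$, so $P_JW=P_J\Delta_J$. Since $w$ is submultiplicative, $|\Delta_J|\le a\,w(U_{J^c})\prod_{j\in J}\|U_j\|w(U_j)$. By independence and \eqref{eq:wmom}, $\sum_{|J|=N}\E|\Delta_J|^2\le Ca^2$. Finally $\binom{|I|}{N}\ge(\Lambda/2N)^N$ when $|I|>\Lambda/2$. So the last term of \eqref{eq:split} is at most $Ca\Lambda^{-N/2}$.
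\end{proof}

\begin{lem}\label{lem:cf}
If $R$ is admissible, then for $\|u\|\le2R\sqrt n$ and $|\alpha|\le p+1$,
\[
\big|\partial^\alpha(\ft\mu_b-\ft\Psi_b)(u)\big|\le C\rho\br u^{-p-1}.
\]
\end{lem}

\begin{proof}
\emph{Reduction to a polynomial.} For $z\in\R^p$ define
\[
D=M^{-1/2}(F+bz)-\Sigma^{-1/2}(s+bz),\qquad D_1=\Sigma^{-1/2}Q[s,s]+\eta\cJ(t^{(1)})(s+bz).
\]
By (P.2), \eqref{eq:Mexp} and $\|Q\|\le C\eta$, we have $D=\cO_1(\eta\br z)$ and $D-D_1=\cO_2(\rho\br z)$ on $\Omega$. The first bound also implies $D=\cO_0(n^{-1/7}\br z)$ on $\Omega$. Put
\[
g_u=e^{\iota u'D}-1-\iota u'D_1=\iota u'(D-D_1)-(u'D)^2\int_0^1(1-r)e^{\iota ru'D}\,dr .
\]
Use $D=\cO_1(\eta\br z)$ for the factor $(u'D)^2$, and $D=\cO_0(n^{-1/7}\br z)$ for derivatives of the exponential. For each fixed $k$ and $\alpha$ this gives
\[
\|\nabla^k\partial^\alpha(\chi g_u)\|\le C\rho\br u^2(1+n^{-1/7}\|u\|)^k\br z^C\br s^C\br t^2 .
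\]
In the stated range of $u$ we have $1+n^{-1/7}\|u\|\le C\br u^{5/7}$. Differentiating $e^{\iota v'(s+bz)}$ in $u$ only produces polynomial factors in $(s,z)$. Apply Lemma \ref{lem:key} given $Z=z$, use admissibility, and integrate over $z$. This gives
\[
\Big|\partial^\alpha\E\big[\chi(U)g_u(U)e^{\iota v'(S+bZ)}\big]\Big|\le C\rho\br u^{2-2N/7}\le C\rho\br u^{-p-1}
\]
for a large fixed $N$. The remaining part of $\ft\mu_b(u)$ is $\E[\chi(U)(1+\iota u'D_1)e^{\iota v'(S+bZ)}]$. By \eqref{eq:cut} and the Cauchy--Schwarz inequality, deleting $\chi$ changes this expression and its derivatives by less than any fixed power of $n^{-1}$. It therefore suffices to compare $\ft\Psi_b$ with
\[
h(u)=\E\Big[e^{\iota v'(S+bZ)}\big\{1+\iota v'Q[S,S]+\iota u'\cJ(T)(S+bZ)\big\}\Big].
\]

\emph{The range $\|v\|\ge n^{1/20}$.} Lemma \ref{lem:key} and admissibility give $|\partial^\alpha h(u)|\le C\br u^{-N}$ for every fixed $N$. The same bound is clear for $\ft\Psi_b$. Since $\rho\ge c/n$, a large $N$ proves the claim in this range.

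\emph{The range $\|v\|\le n^{1/20}$.} Consider first complex $v$ with $\|v\|\le2n^{1/20}$ and $\|\mathrm{Im}\,v\|\le\sqrt p$. The quantities $\|v\|\max_i\|\xi_i\|$, $n^{-1/2}\|v\|^3$ and $\rho\|v\|^4$ tend to zero uniformly. Taylor's formula gives $f_i(v)^{-1}=1+O(\|v\|\E\|\xi_i\|)$ and
\begin{align*}
\log f_i(v)&=-\tfrac12\E(v'\xi_i)^2+\tfrac{\iota^3}{6}\E(v'\xi_i)^3+O(\|v\|^4\E\|\xi_i\|^4),\\
f_i(v)^{-1}\E\,T_ie^{\iota v'\xi_i}&=\iota\E(v'\xi_i)\xi_i\xi_i'+O(\|v\|^2\E\|\xi_i\|^4).
\end{align*}
Sum over $i$, and use $\sum\E\|\xi_i\|^4+\|\kappa\|^2\le C\rho$. We obtain
\begin{align*}
\E e^{\iota v'S}&=\big\{1+\tfrac{\iota^3}{6}\kappa[v,v,v]\big\}\,\E e^{\iota v'S_0}+O(\rho e^{-c\|v\|^2}),\\
\E\,Te^{\iota v'S}&=\iota\kappa[v]e^{-v'\Sigma v/2}+O(\rho e^{-c\|v\|^2})
=\E\,\kappa[\Sigma^{-1}S_0]e^{\iota v'S_0}+O(\rho e^{-c\|v\|^2}).
\end{align*}
Both remainders are entire functions. By Cauchy's inequalities on unit polydiscs, each of their derivatives is $O(\rho e^{-c\|v\|^2})$ at real $v$ with $\|v\|\le n^{1/20}$. The factors of $S$ in $h$ are produced by differentiation in $v$. Substitute the two expansions into $h$, and use $\|Q\|\|\kappa\|\le C\rho$. The result is \eqref{eq:Psi}, plus a remainder whose derivatives are $O(\rho e^{-c\|v\|^2})$.
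\end{proof}

\begin{lem}\label{lem:smooth}
The following bounds hold.
\begin{itemize}
\item[\emph{(i)}] If $R$ is admissible, then $\|\mu_b*k_R-\Psi_b\|_1\le C\rho$.
\item[\emph{(ii)}] For $B\in\cA$ and $\varepsilon>0$, $\mu_0((\partial B)^\varepsilon)\le C(\varepsilon+n^{-1/2})$.
\item[\emph{(iii)}] There is $c_1>0$, not depending on $R$, such that for every fixed $R>0$,
\[
d_\cB(\mu_b,\mu_b*k_R)\le Ce^{-c_1R^2nb^2},\qquad d_\cA(\mu_b,\mu_b*k_R)\le Cn^{-1/2}e^{-c_1R^2nb^2}.
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) Lemma \ref{lem:cf} and \eqref{eq:inv} with $j=p+1$ give $\|(\mu_b-\Psi_b)*k_R\|_1\le C\rho$. Also $\|\Psi_b-\Psi_b*k_R\|_1\le Ce^{-cn}$ by \eqref{eq:inv}.

(ii) Let $k^+$ be the probability density proportional to $k_{R_0/2}^2$. Its Fourier transform has bounded derivatives and vanishes for $\|u\|\ge2R_0\sqrt n$. As in (i), $\|(\mu_0-\Psi_0)*k^+\|_1\le C\rho$. Both $\|\Psi_0-\Phi\|_1$ and $\|\Phi*k^+-\Phi\|_1$ are at most $Cn^{-1/2}$, so $\|\mu_0*k^+-\Phi\|_1\le Cn^{-1/2}$. By scaling, $k^+$ gives a fixed positive mass $c$ to the ball of radius $n^{-1/2}$ about $0$. Hence
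\[
c\,\mu_0\big((\partial B)^\varepsilon\big)\le(\mu_0*k^+)\big((\partial B)^{\varepsilon+n^{-1/2}}\big)\le A_0(\varepsilon+n^{-1/2})+Cn^{-1/2}.
\]

(iii) Given $U\in\Omega$, let $\nu$ be the $N(0,b^2M(U)^{-1})$ distribution. Put $\nu_U=\nu-\nu*k_R$ and $H=M(U)^{-1/2}F(U)$. Then $\nu_U(\R^p)=0$ and
\[
(\mu_b-\mu_b*k_R)(B)=\E\big[\chi(U)\nu_U(B-H)\big].
\]
With $\bar b=\max\{b,n^{-1/2}\}$, we claim that
\begin{equation}\label{eq:tail}
\int\big(1+\|x\|^2/\bar b^2\big)\,|\nu_U|(dx)\le Ce^{-2c_1R^2nb^2}.
\end{equation}
For $nb^2\le1$ this follows from the moment bounds on $k_R$, since $C$ may depend on $R$. For $nb^2>1$, the image of $\nu_U$ under $x\mapsto x/b$ has Fourier transform
\[
e^{-u'M(U)^{-1}u/2}\big\{1-\chi_0\big(\|u\|/(R\sqrt n\,b)\big)\big\}.
\]
Its derivatives of order at most $p+3$ vanish for $\|u\|<R\sqrt n\,b$. They are bounded by $Ce^{-c\|u\|^2}$, with $c$ not depending on $R$. So \eqref{eq:inv} with $j=p+3$ proves \eqref{eq:tail}, and the bound for $d_\cB$ follows.

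Now let $B\in\cA$ and $d=\mathrm{dist}(H,\partial B)$. The open ball of radius $d$ about $H$ lies either in $B$ or in its complement. Since $\nu_U$ has total mass zero,
\[
|\nu_U(B-H)|\le|\nu_U|(\|x\|\ge d)\le Ce^{-2c_1R^2nb^2}(1+d^2/\bar b^2)^{-1}.
\]
By (ii),
\[
\E\,\chi(U)(1+d^2/\bar b^2)^{-1}\le C\sum_{j\ge0}4^{-j}\mu_0\big((\partial B)^{2^j\bar b}\big)\le C\bar b .
\]
It remains to note that $\bar b\,e^{-c_1R^2nb^2}\le Cn^{-1/2}$.
\end{proof}

The next lemma treats the frequencies that Lemma \ref{lem:cf} does not reach. It is the source of the constant $2\pi^2/K^2$.

\begin{lem}\label{lem:res}
Suppose in addition that $\xi_i=n^{-1/2}(y_i-q_i)x_i$ with $\|x_i\|\le K$, and that $\rho\le C/n$. Then
\[
d_\cB(\mu_b,\Psi_b)\le C(n^{-1}+\lambda_n),\qquad d_\cC(\mu_b,\Psi_b)\le C(n^{-1}+n^{-1/2}\lambda_n).
\]
\end{lem}

\begin{proof}
If $c_1R_0^2nb^2\ge\log n$, apply Lemma \ref{lem:smooth} with $R=R_0$. We may thus assume that $nb^2\le C\log n$. Choose $R_1\ge R_0$ with $c_1R_1^2\ge2\pi^2/K^2$, and put $\nu=\mu_b*(k_{R_1}-k_{R_0})$. Then
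\[
\mu_b-\Psi_b=(\mu_b*k_{R_0}-\Psi_b)+\nu+(\mu_b-\mu_b*k_{R_1}).
\]
Lemma \ref{lem:smooth} bounds the first and last terms as required. The transform $\ft\nu$ is supported in the shell $\mathcal U=\{R_0\sqrt n\le\|u\|\le2R_1\sqrt n\}$.

Integrating over $Z$ gives $\ft\mu_b(u)=e^{-b^2\|v\|^2/2}\,\E[\chi(U)e^{\Upsilon_u(U)}e^{\iota v'S}]$, where
\[
\Upsilon_u=\iota u'(M^{-1/2}F-\Sigma^{-1/2}s)-\tfrac12b^2u'(M^{-1}-\Sigma^{-1})u .
\]
For $u\in\mathcal U$ we have $|\mathrm{Re}\,\Upsilon_u|\le Cn^{-1/7}\log n$ on $\Omega$. Both expressions in parentheses are $\cO_1(\eta)$, and $\eta\|u\|+\eta b^2\|u\|^2\le C$. So each derivative of $\Upsilon_u$ in $(s,t,u)$ is bounded by $C\br s^C\br t^C$. Since $b^2\br u\le C$, each derivative of $e^{-b^2\|v\|^2/2}$ is bounded by a constant multiple of that function. Here $\|t_i\|\le C$, so the second part of Lemma \ref{lem:key} with $N=2p+4$ gives
\begin{equation}\label{eq:shell}
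|\partial^\alpha\ft\mu_b(u)|\le Ce^{-b^2\|v\|^2/2}\{1+\Lambda(v)\}^{-p-2},\qquad u\in\mathcal U,\quad|\alpha|\le p+1 .
\end{equation}
In the present case
\[
\Lambda(v)=\sum4q_i(1-q_i)\sin^2\Big(\frac{v'x_i}{2\sqrt n}\Big).
\]
We split the shell at $\|v\|=2\pi K^{-1}\sqrt n\,(1-n^{-1/4})$.

On the inner part, the arguments $z$ of the sines satisfy $|z|\le\pi(1-n^{-1/4})$, so $|\sin z|\ge cn^{-1/4}|z|$. Hence $\Lambda(v)\ge cn^{-1/2}v'\Sigma v\ge c\sqrt n$. The shell has volume $O(n^{p/2})$, so the integral of \eqref{eq:shell} over the inner part is at most $C/n$.

On the outer part $e^{-b^2\|v\|^2/2}\le C\lambda_n$, because $n^{-1/4}nb^2\le C$. Cover the range of $v$ by a bounded number of closed balls of diameter $c_0\sqrt n$. Let $v_0$ minimize $\Lambda$ on one of these balls. By Minkowski's inequality, the even function $\Lambda^{1/2}$ is subadditive. So for $v$ in that ball, \eqref{eq:Lam} gives
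\[
c\|v-v_0\|\le\Lambda(v-v_0)^{1/2}\le\Lambda(v)^{1/2}+\Lambda(v_0)^{1/2}\le2\Lambda(v)^{1/2}.
\]
The integral of $(1+\Lambda)^{-p-2}$ over each ball is therefore bounded. Thus the integral of \eqref{eq:shell} over the outer part is at most $C\lambda_n$.

By \eqref{eq:inv}, the density of $\nu$ is bounded by $C(n^{-1}+\lambda_n)\br x^{-p-1}$. This proves the bound for $d_\cB$. Next, $\ft\nu\,\ft k_{R_0/2}=0$, so $\nu*k_{R_0/2}=0$ and
\[
\nu(B)=\int k_{R_0/2}(y)\{\nu(B)-\nu(B-y)\}\,dy .
\]
If $B$ is convex, every line parallel to $y$ meets $B\triangle(B-y)$ in a set of length at most $2\|y\|$. Integrating the density bound over these lines gives $|\nu(B)-\nu(B-y)|\le C(n^{-1}+\lambda_n)\|y\|$. Therefore $|\nu(B)|\le Cn^{-1/2}(n^{-1}+\lambda_n)$.
\end{proof}

We now return to the regression model and assume (C.1). For the rest of the paper let
\[
a_i=x_i/\sqrt n,\qquad\ell_k=\sum\|a_i\|^k,\qquad\rho=\ell_6^{1/2}=m_6^{1/2}/n .
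\]
Condition (C.1) gives $c\le\ell_2=m_2\le C$. We also have $m_6\ge m_2^3$, $\ell_3^2\le\ell_2\ell_4$ and $\ell_4^2\le\ell_2\ell_6$. Hence
\begin{equation}\label{eq:ell}
cn^{-1}\le\rho\le\ell_3\le An^{-1/2},\qquad\ell_3^2\le C\ell_4\le C\rho,\qquad\max_i\|a_i\|\le\rho^{1/3}\le Cn^{-1/6}.
\end{equation}

\begin{lem}\label{lem:mle}
Let $\beta_0\in\R^p$ be such that the smallest eigenvalue of $L_0=L(\beta_0)$ is at least $1/(2A)$. For $\|s\|<4\log n$, the equation
\[
\Gamma(\theta):=\sum a_i\{\psi(x_i'\beta_0+a_i'\theta)-\psi(x_i'\beta_0)\}=s
\]
has a unique solution $\theta(s)$. It satisfies $\|\theta(s)\|\le C\|s\|$, $\theta=\cO_0(1)$ and
\[
F_{\beta_0}(s):=L\big(\beta_0+n^{-1/2}\theta(s)\big)\theta(s)=s+Q_{\beta_0}[s,s]+\cO_0(\rho),
\]
where $Q_{\beta_0}[s,s]=\frac12\sum\psi''(x_i'\beta_0)(a_i'L_0^{-1}s)^2a_i$ and $\|Q_{\beta_0}\|\le Cn^{-1/2}$.
\end{lem}

\begin{proof}
The matrix $\nabla\Gamma(\theta)=L(\beta_0+n^{-1/2}\theta)$ is positive definite for all $\theta$, so $\Gamma$ is injective. Each derivative of $\psi$ is bounded. By \eqref{eq:ell}, $\|\nabla^2\Gamma\|\le C\ell_3$ and $\|\nabla^k\Gamma\|\le C\rho$ for each $k\ge3$. So the map $\theta\mapsto\theta-L_0^{-1}(\Gamma(\theta)-s)$ is a $\frac12$-contraction of the ball $\|\theta\|\le2\|L_0^{-1}s\|$ into itself. This gives the solution and its bound. By the inverse function theorem, each of its derivatives of positive order is bounded. At $\theta=\theta(s)$ we have
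\[
\theta-L_0^{-1}s=-L_0^{-1}\int_0^1(1-r)\nabla^2\Gamma(r\theta)[\theta,\theta]\,dr,\qquad
F_{\beta_0}(s)-s=\int_0^1r\,\nabla^2\Gamma(r\theta)[\theta,\theta]\,dr .
\]
The first identity gives $\theta=L_0^{-1}s+\cO_0(\ell_3)$. Also $\nabla^2\Gamma(r\theta(s))=\nabla^2\Gamma(0)+\cO_0(\rho)$, uniformly in $r$. Insert these two facts in the second identity and use $\ell_3^2\le C\rho$.
\end{proof}

\subsection{Proof of Main Results}

\begin{proof}[Proof of Theorem \ref{thm:general}]
\emph{Step 1: the original pivot.} With $\epsilon_i=y_i-q_i$, take
\[
\xi_i=\epsilon_ia_i,\qquad\omega_i=\rho^{-1}\epsilon_i\big(\psi^{(k)}(x_i'\beta)\,a_i^{\otimes(k+2)}\big)_{k=1}^4 .
\]
Then $\Sigma=L(\beta)$ and $\|\omega_i\|\le C\|a_i\|^3/\rho$, so (P.1) follows from \eqref{eq:ell}. Apply Lemma \ref{lem:mle} with $\beta_0=\beta$, and put $F=F_\beta$ and $Q=Q_\beta$. On the event $\mathcal E=\{U\in\Omega\}$, equation \eqref{eq:mle} has the solution $\hat\beta_n=\beta+n^{-1/2}\theta(S)$, and $\sqrt nL(\hat\beta_n)(\hat\beta_n-\beta)=F(S)$.

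Let $\delta_i(s)=\psi(x_i'\beta+a_i'\theta(s))-q_i$, which is $\cO_0(\|a_i\|)$. On $\mathcal E$ we have $\hat\epsilon_i=\epsilon_i-\delta_i(S)$, and therefore
\[
\hat M_n=\Sigma+T-2\sum\epsilon_i\delta_i(S)a_ia_i'+\sum\delta_i(S)^2a_ia_i' .
\]
Write $t^{(2)}=(t^{(2,k)})_{k=1}^4$, where each $t^{(2,k)}$ is a symmetric array, and define
\[
M(s,t)=\Sigma+\eta t^{(1)}-2\rho\sum_{k=1}^4\frac{1}{k!}\,t^{(2,k)}\big[\theta(s)^{\otimes k}\big]+\sum\delta_i(s)^2a_ia_i' .
\]
Since $\ell_4\le C\rho$, (P.2) holds. Expanding $\delta_i$ to fourth order in $a_i'\theta$ shows that, on $\mathcal E$,
\begin{equation}\label{eq:surr}
\|\hat M_n-M(U)\|\le C\ell_7\log^5n\le C\rho^2n^{-1/6}\log^5n\le C\rho\,n^{-1/2}/\log n .
\end{equation}
As $\|F(S)\|\le C\log n$, the vectors $\hat M_n^{-1/2}F(S)$ and $H=M(U)^{-1/2}F(S)$ differ by at most $C\rho n^{-1/2}$.

Suppose first that $nb^2\ge1$. Given data in $\mathcal E$, both $\check H_n$ and $M(U)^{-1/2}(F(S)+bZ)$ are Gaussian. After division by $b$, their means and covariance matrices differ by at most $C\rho$, and the covariance matrices are uniformly positive definite. So their total variation distance is at most $C\rho$.

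Suppose next that $nb^2<1$. Then both vectors lie within $Cn^{-1/2}\br Z$ of $H$. If exactly one of them belongs to $B$, then $\mathrm{dist}(H,\partial B)\le Cn^{-1/2}\br Z$. For $B\in\cA$ we bound this event by Lemma \ref{lem:smooth}(ii), conditionally on $Z$. Together with \eqref{eq:cut}, the two cases give
\begin{equation}\label{eq:orig}
d_\cB(\cL_n,\mu_b)\le C\rho\quad\text{if }nb^2\ge1,\qquad\quad d_\cA(\cL_n,\mu_b)\le Cn^{-1/2}\quad\text{if }nb^2<1 .
\end{equation}
When $nb^2<1$, the factors $e^{-cnb^2}$ and $\lambda_n$ are bounded below. In that case the asserted bounds for $d_\cB$ are trivial, and those for $d_\cA$ and $d_\cC$ absorb an error of $Cn^{-1/2}$.

\emph{Step 2: the Bootstrap pivot.} Fix data in $\mathcal E$. Then $\hat M_n-\Sigma$ and $L(\hat\beta_n)-\Sigma$ tend to zero uniformly, so Lemma \ref{lem:mle} applies with $\beta_0=\hat\beta_n$. Define
\begin{gather*}
\zeta_i=\hat\epsilon_ia_iV_i\,\mathbf 1\{\|a_iV_i\|\le\rho^{1/6}\},\qquad\bar\zeta_i=\E_*\zeta_i,\\
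\xi_i^*=\zeta_i-\bar\zeta_i,\qquad\omega_i^*=\rho^{-1}(\xi_i^*\bar\zeta_i'+\bar\zeta_i\xi_i^{*\prime}).
\end{gather*}
A star marks the objects of Section \ref{sec:aux} formed from $(\xi_i^*,\omega_i^*)$ under $\PP_*$. By (C.2),
\begin{equation}\label{eq:trunc}
\sum\E\,\|a_iV_i\|^k\,\mathbf 1\{\|a_iV_i\|>\rho^{1/6}\}\le C\rho^{2-(6-k)/6}\le C\rho,\qquad k=0,1,2,3 .
\end{equation}
Recall that $|\hat\epsilon_i|\le1$, $\E V_i=0$ and $\E V_i^2=\E V_i^3=1$. It follows that
\begin{equation}\label{eq:match}
\sum\|\bar\zeta_i\|+\|\Sigma^*-\hat M_n\|+\Big\|\kappa^*-\sum\hat\epsilon_i^3a_i^{\otimes3}\Big\|\le C\rho .
\end{equation}
In particular $\|\omega_i^*\|\le C\|\xi_i^*\|$, and (P.1) holds with constants not depending on the data. Condition (P.2) holds with $Q^*=Q_{\hat\beta_n}$ for
\[
F^*(s)=F_{\hat\beta_n}\Big(s+\sum\bar\zeta_i\Big),\qquad M^*(s,t)=\Sigma^*+\eta t^{(1)}+\rho t^{(2)}+\sum\bar\zeta_i\bar\zeta_i' .
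\]
By \eqref{eq:trunc} and \eqref{eq:cut}, with $\PP_*$-probability at least $1-C\rho$ no summand is truncated and $\chi(U^*)=1$. On this event \eqref{eq:boot} is the equation of Lemma \ref{lem:mle} with $s=S^*+\sum\bar\zeta_i$, and $\hat M_n^*=M^*(U^*)$. So $\check H_n^*=M^*(U^*)^{-1/2}(F^*(S^*)+bZ^*)$ there, which gives
\begin{equation}\label{eq:star}
d_\cB(\cL_n^*,\mu_b^*)\le C\rho .
\end{equation}
On the same event $\sqrt n\|\hat\beta_n^*-\hat\beta_n\|\le C(\|S^*\|+\rho)$. Bernstein's inequality gives $\PP_*(\|S^*\|>C\sqrt{\log n})\le n^{-1}$. Since $\PP(\mathcal E^c)\le C/n$ by \eqref{eq:cut}, part (a) follows.

\emph{Step 3: comparison of the expansions.} On $\mathcal E$ we have $|\hat\epsilon_i-\epsilon_i|\le C\|a_i\|\|S\|$ and $\|L(\hat\beta_n)-\Sigma\|\le C\ell_3\|S\|$. With \eqref{eq:match}, this gives
\begin{align*}
\|\Sigma^*-\Sigma\|&\le\|T\|+C\ell_3\|S\|+C\rho,\\
\|\kappa^*-\kappa\|&\le\Big\|\sum(\epsilon_i^3-\E\epsilon_i^3)a_i^{\otimes3}\Big\|+C\ell_4\|S\|+C\rho,\\
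\|Q^*-Q\|&\le C(\ell_4+\ell_3^2)\|S\| .
\end{align*}
The second moments of $S$, of $T$ and of the centred sum in the second line are at most $C$, $C\ell_4$ and $C\rho^2$, respectively. By \eqref{eq:lip} and \eqref{eq:ell},
\begin{equation}\label{eq:comp}
\E\big[\mathbf 1_{\mathcal E}\|\Psi_b^*-\Psi_b\|_1\big]\le C(\rho+b^2\ell_4^{1/2})=C\big(m_6^{1/2}n^{-1}+m_4^{1/2}n^{-1/2}b^2\big).
\end{equation}
Apply parts (i) and (iii) of Lemma \ref{lem:smooth} to $\mu_b$ and to $\mu_b^*$, with a constant $R_0$ admissible for both. Combining the result with \eqref{eq:orig}, \eqref{eq:star}, \eqref{eq:comp} and $\PP(\mathcal E^c)\le C/n$ proves part (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Now $\rho\le K^3/n$ and $m_4\le K^4$. Lemma \ref{lem:res} and \eqref{eq:orig} give
\begin{equation}\label{eq:edge}
d_\cB(\cL_n,\Psi_b)\le C(n^{-1}+\lambda_n),\qquad d_\cC(\cL_n,\Psi_b)\le C(n^{-1}+n^{-1/2}\lambda_n).
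\end{equation}
We claim that, on $\mathcal E$, every fixed $R$ is admissible for the Bootstrap summands. Since $V_1$ is non-lattice with unit variance, $1-|\E e^{\iota zV_1}|^2\ge cz^2$ on any fixed bounded interval. For $\|v\|\le C\sqrt n$ the numbers $\hat\epsilon_iv'a_i$ lie in such an interval. Truncation changes $|f_i^*|^2$ by at most $4\PP(\|a_iV_i\|>\rho^{1/6})$. By \eqref{eq:trunc},
\[
\Lambda^*(v)\ge c\sum(\hat\epsilon_iv'a_i)^2-C\rho=c\,v'\hat M_nv-C\rho,
\]
which proves the claim. Choose $R$ with $c_1R^2\ge2\pi^2/K^2$. Lemma \ref{lem:smooth} and \eqref{eq:star} show that, on $\mathcal E$, the bounds \eqref{eq:edge} also hold for the pair $(\cL_n^*,\Psi_b^*)$. Now use \eqref{eq:comp} and $\PP(\mathcal E^c)\le C/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: reduction to two points.} For large $n$, (C.1) holds with one constant $A$ for all $\beta\in\Theta$. Fix a closed cube $\Theta_0\subset\Theta$ of positive volume on which $\beta_1\neq0$. Put $q=\psi(K\beta_1)$. Let $\beta^\delta$ be obtained from $\beta$ by changing the first coordinate so that $q$ becomes $q+\delta$. It is enough to find $\delta\in(0,Cn^{-1/2}]$, not depending on $\beta$, such that
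\begin{equation}\label{eq:sep}
d_\cS(\cL_{n,\beta},\cL_{n,\beta^\delta})\ge2c\,r_n(\cS)\qquad\text{for all }\beta\in\Theta_0 .
\end{equation}
Indeed, by the triangle inequality the events in the theorem for $\beta$ and for $\beta^\delta$ then cover the sample space. So their probabilities, under $\PP_\beta$ and $\PP_{\beta^\delta}$ respectively, add up to at least
\[
\int\min(d\PP_\beta,d\PP_{\beta^\delta})\ge\tfrac12\exp\{-\mathrm{KL}(\PP_\beta,\PP_{\beta^\delta})\}\ge\tfrac12e^{-Cn\delta^2}\ge c .
\]
The first inequality is Lemma 2.6 of Tsybakov (2009). Now integrate over $\Theta_0$. For large $n$, the map $\beta\mapsto\beta^\delta$ sends $\Theta_0$ injectively into $\Theta$ with Jacobian close to one, and the theorem follows.

We try two values of $\delta$. Let $n_1\asymp n$ be the number of $i$ with $x_i=K\mathbf e_1$, and let $Y\sim\mathrm{Bin}(n_1,q)$ be the sum of the corresponding $y_i$. Put
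\[
s_q=\{n_1q(1-q)\}^{1/2},\qquad\sigma=\sqrt n\,b/K,\qquad\text{so that }\lambda_n=e^{-2\pi^2\sigma^2}.
\]
Below, $\Phi$ and $\phi$ are the univariate standard normal distribution function and density.

\emph{Step 2: a shift of order $n^{-1/2}$.} For this design $\Sigma$, $\kappa$ and $Q$ are diagonal. Put $\gamma_q=(1-2q)/s_q$ and $\tau=b^2/\Sigma_{11}=\sigma^2/s_q^2$. Then
\[
\kappa_{111}=\gamma_q\Sigma_{11}^{3/2},\qquad Q[s,s]_1=\frac{\kappa_{111}s_1^2}{2\Sigma_{11}^2},\qquad\cJ(T)_{11}=-\frac{T_{11}}{2\Sigma_{11}^{3/2}} .
\]
By \eqref{eq:Psi}, the first marginal of $\Psi_b$ has Fourier transform $e^{-(1+\tau)u^2/2}\{1+(\iota u)^3\gamma_q(1-3\tau)/6\}$. Its distribution function is
\[
\Xi_q(x)=\Phi(z)-\frac{\gamma_q(1-3\tau)}{6(1+\tau)^{3/2}}(z^2-1)\phi(z),\qquad z=\frac{x}{\sqrt{1+\tau}} .
\]
On a compact interval of $q$ avoiding $0$, $1/2$ and $1$, we have $\tau\asymp|\partial_q\tau|\asymp b^2$ and $\partial_q\gamma_q=-\frac12n_1^{-1/2}\{q(1-q)\}^{-3/2}$. Hence
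\[
|\partial_q\Xi_q(0)|\ge(c-Cb^2)n^{-1/2},\qquad|\partial_q\Xi_q(1)|\ge cb^2-Cn^{-1/2}.
\]
Take $x=1$ if $\sqrt n\,b^2$ exceeds a large constant, and $x=0$ otherwise. Then $|\partial_q\Xi_q(x)|\ge c(b^2+n^{-1/2})$ throughout the interval. Let $\delta=hn^{-1/2}$ with $h$ fixed. The mean value theorem and \eqref{eq:edge}, which does not involve $G^*$, give for large $n$
\begin{equation}\label{eq:sep1}
d_\cC(\cL_{n,\beta},\cL_{n,\beta^\delta})\ge ch(n^{-1}+n^{-1/2}b^2)-C(n^{-1}+n^{-1/2}\lambda_n),
\end{equation}
where $c$ and $C$ do not depend on $h$.

\emph{Step 3: a shift by half a lattice span.} In this step assume that $\lambda_n\ge n^{-1}$, so that $\sigma^2\le\log n$. Take $\delta=(\frac12-2n^{-1/2})/n_1$. Outside an event of exponentially small probability, both responses occur in each of the $p$ groups. With $\hat q=Y/n_1$, the first coordinate of the pivot is then
\[
\check H_{n1}=s_{\hat q}\,(\mathrm{logit}\,\hat q-\mathrm{logit}\,q)+\sigma Z_1/s_{\hat q}.
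\]
Let $\Delta=Y-n_1q$. We have $|\Delta|\le\sqrt n\log n$ outside an event of probability $O(n^{-2})$. In the Taylor expansion of the first summand the quadratic term cancels, so
\begin{equation}\label{eq:bin}
s_q\check H_{n1}=\Delta\{1+O(\Delta^2/n^2)\}+\sigma Z_1\{1+O(|\Delta|/n)\},
\end{equation}
where the remainders do not involve $Z_1$. The same holds under $\beta^\delta$ with $q+\delta$ in place of $q$, and $s_{q+\delta}/s_q=1+O(n^{-1})$.

Consider total variation first. Integrate over $Z_1$ in \eqref{eq:bin}, and use that $Y$ is an integer. This gives
\[
\E_\beta\,e^{2\pi\iota s_q\check H_{n1}}=\lambda_n\{e^{-2\pi\iota n_1q}+o(1)\},\qquad
\E_{\beta^\delta}\,e^{2\pi\iota s_q\check H_{n1}}=\lambda_n\{-e^{-2\pi\iota n_1q}+o(1)\},
\]
uniformly in $\beta$ and $b$. Therefore, for large $n$,
\begin{equation}\label{eq:sep2}
d_\cB(\cL_{n,\beta},\cL_{n,\beta^\delta})\ge\lambda_n/2 .
\end{equation}

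For convex sets we use the classical expansion of the binomial distribution function (Uspensky (1937), Chapter VII). Uniformly in $x\in\R$ and in $q$ in a compact subset of $(0,1)$,
\[
\PP(Y\le x)=\Phi(z)+\frac{\phi(z)}{s_q}\Big\{\frac{(1-2q)(1-z^2)}{6}+\varsigma(x)\Big\}+O(n_1^{-1}),\qquad z=\frac{x-n_1q}{s_q},
\]
where $\varsigma(x)=\lfloor x\rfloor-x+\frac12$. Put $x=n_1q+a-\sigma Z_1$ with $|a|\le2$, and average over $Z_1$. Since $\sigma^2\le\log n$, we get
\begin{equation}\label{eq:usp}
\PP(\Delta+\sigma Z_1\le a)=\frac12+\frac{\phi(0)}{s_q}\Big\{a+\frac{1-2q}{6}+\varsigma_\sigma(n_1q+a)\Big\}+O(n^{-1}).
\end{equation}
Here $\varsigma_\sigma(x)=\E\,\varsigma(x-\sigma Z_1)$. At non-integer $x$ it equals $\sum_{k\ge1}(\pi k)^{-1}\lambda_n^{k^2}\sin(2\pi kx)$. In particular,
\[
\varsigma_\sigma(\tfrac14)=-\varsigma_\sigma(\tfrac34)=\frac1\pi\Big(\lambda_n-\frac{\lambda_n^9}{3}+\frac{\lambda_n^{25}}{5}-\cdots\Big)\ge\frac{2\lambda_n}{3\pi}.
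\]
Choose $a\in[0,1)$ with $n_1q+a-n^{-1/2}\in\mathbb Z+\frac14$. Then $n_1(q+\delta)+a+n^{-1/2}\in\mathbb Z+\frac34$.

We may assume $|Z_1|\le\log n$, at the cost of probability $O(n^{-2})$. If $|\Delta|\le\log^3n$, then by \eqref{eq:bin} the variables $s_q\check H_{n1}$ and $\Delta+\sigma Z_1$ differ by $O(n^{-1}\log^5n)$. If $|\Delta|>\log^3n$, both have the sign of $\Delta$ and modulus greater than $2$. The same argument applies under $\beta^\delta$. Hence
\begin{align*}
\PP_\beta(\check H_{n1}\le a/s_q)&\ge\PP_\beta\big(Y-n_1q+\sigma Z_1\le a-n^{-1/2}\big)-Cn^{-2},\\
\PP_{\beta^\delta}(\check H_{n1}\le a/s_q)&\le\PP_{\beta^\delta}\big(Y-n_1(q+\delta)+\sigma Z_1\le a+n^{-1/2}\big)+Cn^{-2}.
\end{align*}
Apply \eqref{eq:usp} to both right hand sides and subtract. The terms not involving $\varsigma_\sigma$ agree up to $O(n^{-1})$. Since a half-space is convex,
\begin{equation}\label{eq:sep3}
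d_\cC(\cL_{n,\beta},\cL_{n,\beta^\delta})\ge cn^{-1/2}\lambda_n-Cn^{-1}.
\end{equation}

\emph{Step 4: choice of the shift.} Note that $n^{-1/2}b^2\le C/n$ whenever $\lambda_n\ge n^{-1}$. Let $\cS=\cC$. If $\lambda_n\ge C_2n^{-1/2}$ for a sufficiently large constant $C_2$, then \eqref{eq:sep3} gives \eqref{eq:sep}. Otherwise \eqref{eq:sep1} with a sufficiently large $h$ gives it. Now let $\cS=\cB$. If $\lambda_n\ge n^{-1}$, then $r_n(\cB)\le C\lambda_n$, and \eqref{eq:sep2} gives \eqref{eq:sep}. Otherwise $r_n(\cB)\le2r_n(\cC)$, and the case $\cS=\cC$ applies because $d_\cB\ge d_\cC$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
The conditions in (a), (b) and (c) are equivalent to $r_n(\cC)=o(n^{-1/2})$, $r_n(\cC)=O(n^{-1})$ and $r_n(\cB)=O(n^{-1})$, respectively. Sufficiency follows from Theorem \ref{thm:sharp} and Markov's inequality. Suppose that one of the conditions fails while the corresponding rate holds universally. Take the design of Theorem \ref{thm:lower}. Along a subsequence not depending on $\beta$, the ratio $d_\cS(\cL_n^*,\cL_{n,\beta})/r_n(\cS)$ then tends to zero in probability for every $\beta$. By dominated convergence, this contradicts Theorem \ref{thm:lower}.
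\end{proof}

\section{Conclusion}\label{sec:con}
For bounded designs we have found the worst case error of PEBBLE, up to constant factors, at every level of Gaussian smoothing in $[0,1]$, and shown that no other method has a better rate. Noise only slightly larger than $n^{-1/2}$ already gives SOC. Noise of order $(\log n/n)^{1/2}$, with an explicit sharp constant, gives error $n^{-1}$ in total variation. For unbounded designs we have proved upper bounds only, and we do not claim that their dependence on $m_4$ and $m_6$ is optimal. The dimension is fixed throughout, and the finite sample behaviour of the smaller noise levels has not been studied here.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Babu, G. J. and Singh, K. (1989). A note on Edgeworth expansions for the lattice case. \emph{J. Multivariate Anal.} \textbf{30}, 27--33.

Bentkus, V., G\"otze, F. and van Zwet, W. R. (1997). An Edgeworth expansion for symmetric statistics. \emph{Ann. Statist.} \textbf{25}, 851--896.

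Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. \emph{Ann. Statist.} \textbf{6}, 434--451.

Bhattacharya, R. N. and Rao, R. R. (1986). \emph{Normal Approximation and Asymptotic Expansions}. Krieger.

Bobkov, S. G. and Marsiglietti, A. (2020). Local limit theorems for smoothed Bernoulli and other convolutions. \emph{Theory Probab. Appl.} \textbf{65}, 62--81.

Choudhury, M. and Das, D. (2026). High dimensional Gaussian and Bootstrap approximations in generalized linear models. arXiv:2601.09925.

Claeskens, G., Aerts, M. and Molenberghs, G. (2003). A quadratic bootstrap method and improved estimation in logistic regression. \emph{Statist. Probab. Lett.} \textbf{61}, 383--394.

Das, D. and Das, P. (2020). On second order correctness of Bootstrap in logistic regression. arXiv:2007.01615.

Das, D. and Lahiri, S. N. (2019). Second order correctness of perturbation bootstrap M-estimator of multiple linear regression parameter. \emph{Bernoulli} \textbf{25}, 654--682.

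Dolgopyat, D. and Hafouta, Y. (2020). Edgeworth expansions for independent bounded integer valued random variables. arXiv:2011.14852.

Efron, B. (1979). Bootstrap methods: another look at the jackknife. \emph{Ann. Statist.} \textbf{7}, 1--26.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} \textbf{9}, 586--596.

Esseen, C.-G. (1945). Fourier analysis of distribution functions. \emph{Acta Math.} \textbf{77}, 1--125.

Fahrmeir, L. and Kaufmann, H. (1985). Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. \emph{Ann. Statist.} \textbf{13}, 342--368.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} \textbf{19}, 293--325.

Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

Lahiri, S. N. (1993). Bootstrapping the Studentized sample mean of lattice variables. \emph{J. Multivariate Anal.} \textbf{45}, 247--256.

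Lee, K.-W. (1990). Bootstrapping logistic regression models with random regressors. \emph{Comm. Statist. Theory Methods} \textbf{19}, 2527--2539.

Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM J. Comput.} \textbf{37}, 267--302.

Moulton, L. H. and Zeger, S. L. (1991). Bootstrapping generalized linear models. \emph{Comput. Statist. Data Anal.} \textbf{11}, 53--63.

Singh, K. (1981). On the asymptotic accuracy of Efron's bootstrap. \emph{Ann. Statist.} \textbf{9}, 1187--1195.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Uspensky, J. V. (1937). \emph{Introduction to Mathematical Probability}. McGraw-Hill.

van Zwet, W. R. (1984). A Berry--Esseen bound for symmetric statistics. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{66}, 425--440.

\endgroup
\end{document}
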